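# Sharp Sample Thresholds for the Rank-One Power Method in Quantum State Tomography with Single-Shot Haar Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power method (PM) of Qin, Lukens, Kirby and Zhu is an iteration without a step size for maximizing the tomographic likelihood over a factor of the density matrix. We show that it can need more copies than the estimator it targets, and we compute the loss exactly. We take a rank-one factor and $N\ge D$ copies of a pure state in dimension $D$, each measured in its own Haar-random basis, and let $D\to\infty$ with $D\ln D/N\to\lambda\in(0,\infty]$. From a random start, the best fidelity among the first $D^{1/20}$ iterates converges in probability to $1$ for $\lambda\le1$, to $(3-\lambda)/2$ for $1<\lambda<3$, and to $0$ for $\lambda\ge3$. The maximum-likelihood estimator itself has fidelity tending to one whenever $N/D\to\infty$. Over the same horizon, a data-independent warm start with fidelity bounded away from one obeys the same ceiling after a bounded number of steps. We obtain corresponding formulas for projected gradient descent on the likelihood with any constant step size, and for depolarized states.

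## 1 Introduction

Quantum state tomography (QST) reconstructs a state of $n$ qudits, of dimension $D=d^n$, from measurements of identically prepared copies. Structural assumptions reduce its cost. For a pure state, order $D$ copies suffice for constant accuracy [2, 3], and for suitable measurements maximum-likelihood estimation (MLE) attains this rate [4]. In practice, however, the reported state is the output of an iteration, and the iteration may need more data than the estimator.

Qin, Lukens, Kirby and Zhu [1] write the state as a product of a structured factor and its adjoint. Under conditions on the measurements, they bound the sample complexity of least-squares estimation by the complexity of the factor class, which gives $O(D)$ for pure states. For the likelihood they propose projected gradient descent (PGD) and a power method (PM). The PM performs well in their simulations, which use Haar-random bases and random initialization. They give no sample guarantee for either algorithm, so it is natural to ask whether the $O(D)$ bound extends to them.

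The PM is the factored form [7] of the $R\rho R$ iteration [5], and PGD is the factored form of its diluted version [6]. The closest negative results concern specially constructed instances. Řeháček et al. [6] found a cycle of the undiluted iteration, and Oberender [8] constructed spurious fixed points. In phase retrieval, Chen and Candès [9] observed that small denominators make the Poisson gradient unreliable, and truncated the offending terms. Other analyses add a background term or regularization [10, 11]. For the quartic least-squares loss, Liu, Wang and Wu [12] showed that local one-point convexity fails below order $D\ln D$ samples. To our knowledge, the fidelity reached by the unmodified likelihood iteration on typical data has not been determined.

In this paper, we determine it for a rank-one factor and $N\ge D$ single-shot Haar measurements. Let $D\ln D/N\to\lambda>0$, and let $\mu$ be a constant step size, with $\mu=\infty$ for the PM. For a pure state and a random start, the best fidelity among the first $D^{1/20}$ iterates tends to

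$$F^\star=\min\Big\{1,\ \max\Big\{0,\ \frac{3-\lambda}{2}+\frac1\mu\Big\}\Big\}.\tag{1}$$

The PM therefore has two sharp thresholds, at $N=\frac13D\ln D$ and $N=D\ln D$. For $D\ll N\ll D\ln D$, the MLE is asymptotically exact, while both algorithms stay asymptotically orthogonal to the state for a number of steps exponential in $n$.

Our first contribution is the sample lower bound (Theorem 1), which also covers warm starts. It uses Gaussian conditioning, due to Bolthausen [13] and developed by Bayati and Montanari [14]. Related low-dimensional recursions were derived in [15] for iterations that draw fresh samples. Here the samples are reused and the nonlinearity $1/\bar z$ has infinite variance. We show that the dominant samples change at every step, and this gives a scalar recursion over polynomially many steps.

Our second contribution is the matching result from a random start (Theorem 2). Random starts have been analyzed for regular nonlinearities, for example in [16, 17]. We treat the singular one by a change of measure to data from the maximally mixed state, using the fact that Born probabilities are sums of squared moduli of holomorphic functions.

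## 2 Rank-One Factorization and Estimation Algorithms

### 2.1 Measurement model

Fix $p\in(0,1]$, let $\psi\in\mathbb C^D$ be any unit vector, and let

$$\rho^\star=p\,\psi\psi^\dagger+(1-p)I/D .$$

The pure case is $p=1$. Each of $N$ copies is measured in an independent Haar-random basis, so $Q=N$ and $M=1$ in the notation of [1]. Let $a_j$ span the observed basis direction, and put $A=[a_1,\dots,a_N]$. The rank-one MLE minimizes

$$\mathcal L(f)=-\frac1N\sum_{j=1}^N\ln|a_j^\dagger f|^2\qquad\text{over }\|f\|=1 .$$

The *fidelity* of $f$ always means $|\psi^\dagger f|^2$. The following routine fact, proved in Appendix A, is our benchmark.

**Proposition 1.** *If $N/D\to\infty$, the fidelity of every global minimizer of $\mathcal L$ tends to $1$ in probability.*

### 2.2 Optimization methods

At an iterate $f_t$, the negative Wirtinger gradient is

$$G_t=\frac1NAw_t,\qquad w_{t,j}=1/\overline{z_{t,j}},\qquad z_t=A^\dagger f_t .$$

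It is unchanged by rescaling the $a_j$, and $f_t^\dagger G_t=1$. The two likelihood algorithms of [1] are

$$f_{t+1}=\frac{(1-\eta)f_t+\eta G_t}{\nu_t},\qquad \nu_t=\|(1-\eta)f_t+\eta G_t\| ,\tag{2}$$

with $\eta=\mu/(1+\mu)$ for PGD and $\eta=1$ for the PM. We write $\alpha_t=\psi^\dagger f_t$ and $F_t=|\alpha_t|^2$. A *random start* is a uniformly distributed $f_0$ independent of the data.

## 3 Sample Complexity of the Optimization Methods

From now on $p$ and $\eta\in(0,1]$ are fixed, and

$$D\to\infty,\qquad N\ge D,\qquad \lambda_D:=D\ln D/N\to\lambda\in(0,\infty].\tag{3}$$

"With high probability" (w.h.p.) means with probability tending to one. For $\lambda<\infty$ define

$$\Phi(F)=\frac{F\,\big(1+\eta p(1-F)\big)^2}{1+\eta^2p^2F(1-F)+\eta^2\lambda(1-pF)} .$$

For $F>0$, expanding shows that $\Phi(F)-F$ has the sign of

$$2p^2s^2+p\,(2/\eta-p-\lambda)\,s-\lambda(1-p),\qquad s=1-F.\tag{4}$$

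Let $s_+\ge0$ be the larger root of (4), and put $F^\star=\max\{0,1-s_+\}$. The other root is nonpositive, so $\Phi(F)>F$ on $(0,F^\star)$ and $\Phi(F)<F$ on $(F^\star,1)$. For $\lambda=\infty$ put $\Phi=0$ and $F^\star=0$. When $p=1$, this definition gives (1).

**Theorem 1.** *Assume (3). Let $f_0$ be independent of the data, with $F_0\le F^\circ$ w.h.p. for a constant $F^\circ<1$. For every $\varepsilon>0$ there is $t_0$, independent of $D$, such that w.h.p., for all $t_0\le t\le D^{1/20}-1$,*

$$F_t\le F^\star+\varepsilon,\qquad |f_t^\dagger f_{t+1}|^2\le\frac1{1+\eta^2\lambda(1-pF^\star)}+\varepsilon .$$

*For a random start one can take $t_0=0$.*

The proof is in Appendix B. The mechanism is as follows. The amplitudes $z_{t,j}$ have density about $(1-pF_t)/\pi$ at the origin, so $\|w_t\|^2\approx(1-pF_t)N\ln N$. The gradient then has a component of squared norm about $\lambda(1-pF_t)$ that is orthogonal to $\psi$ and to all earlier iterates. This is the last term in the denominator of $\Phi$.

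For example, let $p=1$ and $\lambda\ge3$. Started at fidelity $0.999$, the PM falls below fidelity $0.001$ in a bounded number of steps. More generally, the second inequality shows that the iterates keep moving by a constant amount whenever $F^\star<1$.

The ceiling $F^\star$ is positive exactly when $\lambda<p^2+2p/\eta$, and it is then attained.

**Theorem 2.** *Assume (3) with $\lambda<p^2+2p/\eta$, and use a random start. Let $T=\lceil C_0\ln D\rceil$ for a constant*

$$C_0>\Big[\ln\frac{(1+\eta p)^2}{1+\eta^2\lambda}\Big]^{-1}.$$

*Then $\max_{t\le T}F_t\to F^\star$ in probability. If $F^\star<1$, then also $F_T\to F^\star$ in probability.*

The proof is in Appendix C. For a pure state and a random start, the two theorems place the threshold for reaching a fidelity $F\in(0,1)$ within $D^{1/20}$ iterates at

$$N=\frac{D\ln D}{3-2F+2/\mu}.$$

A smaller constant step size improves the constant but keeps the factor $\ln D=n\ln d$.

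Depolarization removes the phase of perfect recovery. For $p<1$ we have $F^\star<1$ for every $\lambda>0$, and (4) gives

$$1-F^\star\sim\frac{1-p}{p\,(2/\eta-p)}\,\lambda\qquad(\lambda\to0).$$

The MLE still has fidelity tending to one for every finite $\lambda$, by Proposition 1.

## 4 Conclusion

For single-shot Haar measurements and up to $D^{1/20}$ iterates, the $O(D)$ guarantee of [1] cannot be extended to the randomly initialized rank-one PM, or to likelihood PGD with a constant step size. Equation (1) gives the fidelity that they reach instead.

The theorems do not cover higher-rank or tensor-network factors, several shots per basis, data-dependent starts, vanishing step sizes, or $\lambda=0$. When $F^\star=1$, we prove that the fidelity comes close to one, but not that the iterates converge. The results are asymptotic, with error terms that decay slowly in $D$, so they do not conflict with the small-system simulations of [1].

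## Appendix A. Gaussian Representation and Proof of Proposition 1

Constants $c,C>0$ depend only on fixed parameters, and $o(1)$ terms are uniform in $t$. Standard Gaussians are complex with unit variance, and $P_U$ is the orthogonal projector onto $U$. Under (3), $\ln N\sim\ln D$. We put

$$\Delta=(D/N)^{2/5},\qquad R=N^{1/20}.$$

An observed unit vector $v$ has density $1-p+pD|v^\dagger\psi|^2$ relative to the uniform law. Since scale is irrelevant, we may take the $a_j$ independent with density

$$\omega(a^\dagger\psi),\qquad \omega(y)=1-p+p|y|^2,$$

relative to the standard Gaussian law. Then $y=A^\dagger\psi$ has independent sub-Gaussian entries, and the part of $A$ orthogonal to $\psi$ is standard Gaussian and independent of $y$.

Let $\|x\|^2+\sigma^2=1$ and $\alpha=\psi^\dagger x$. Put $z=a^\dagger x+\sigma\xi$, where $\xi$ is an independent standard Gaussian. Under the untilted Gaussian law, $a=x\bar z+a'$, where $a'$ is independent of $z$ and has covariance $I-xx^\dagger$. Insert the weight $1-p+p|\alpha\bar z+\psi^\dagger a'|^2$ and average over $a'$. This shows that, under the data law,

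$$z\text{ has relative density }1+p|\alpha|^2(|z|^2-1),\qquad \mathbb E[a/\bar z]=(1-p|\alpha|^2)x+p\alpha\psi.\tag{5}$$

Define

$$\phi_\sigma(m)=\mathbb E\Big[1/\overline{(m+\sigma\xi)}\Big]=\frac{1-e^{-|m|^2/\sigma^2}}{\bar m},\qquad \Gamma_\sigma(m)=\sigma^{-2}e^{-|m|^2/\sigma^2}.$$

The formula for $\phi_\sigma$ follows by averaging over circles centered at $m$. The number $\Gamma_\sigma(m)/\pi$ is the density of $m+\sigma\xi$ at zero. Both functions are bounded and jointly Lipschitz when $\sigma$ is bounded below. They act on vectors entrywise.

**Lemma 1.** *Fix $\sigma_*>0$. W.h.p., $\|A\|\le C\sqrt N$ and, for all $(x,\sigma)$ as above with $\sigma\ge\sigma_*$,*

$$\Big\|\frac1NA\phi_\sigma(A^\dagger x)-(1-p|\alpha|^2)x-p\alpha\psi\Big\|+\Big|\frac1N\sum_j\Gamma_\sigma(a_j^\dagger x)-(1-p|\alpha|^2)\Big|\le C\Delta .$$

*Proof.* The norm bound is standard for independent sub-Gaussian columns [19]. By (5), both expressions are centered. For fixed $(x,\sigma)$ and a fixed unit test vector, they are averages of independent sub-Gaussian variables.

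Take a net of mesh $\sqrt{D/N}$ for $(x,\sigma)$ and one of mesh $1/2$ for the test vector. There are at most $\exp(CD\ln(eN/D))$ pairs. Hoeffding's inequality bounds all their deviations by $C\sqrt{(D/N)\ln(eN/D)}\le C\Delta$. Both expressions are $C$-Lipschitz when $\|A\|\le C\sqrt N$, which extends the bound off the net. ∎

*Proof of Proposition 1.* Let $f$ have fidelity $F$. By (5) and $\mathbb E[(|\xi|^2-1)\ln|\xi|^2]=1$,

$$\mathbb E\ln|a^\dagger f|^2=\mathbb E\ln|\xi|^2+pF.$$

As $\tau\downarrow0$, $\mathbb E\ln(|a^\dagger f|^2+\tau)$ tends to this value uniformly in $F$. For fixed $\tau>0$ the function $\ln(|z|^2+\tau)$ is Lipschitz, so the same net argument gives uniform convergence of its empirical mean.

Hence $-\mathcal L(f)\le\mathbb E\ln|\xi|^2+pF+o(1)$ uniformly in $f$, w.h.p. The law of large numbers gives $-\mathcal L(\psi)\to\mathbb E\ln|\xi|^2+p$. Comparing the two proves the claim. ∎

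## Appendix B. Proof of Theorem 1

In Sections B.1–B.3 we also allow $p=0$. We condition on $f_0$.

### B.1 Conditioning

Let $v_0,v_1,\dots$ be the Gram–Schmidt orthonormalization of $w_0,w_1,\dots$. Let $\Pi_t$ project onto $V_t=\operatorname{span}(v_0,\dots,v_{t-1})$, and put $\ell_t=\|(I-\Pi_t)w_t\|$. To define these objects on all outcomes, set $w_{t,j}=0$ if $z_{t,j}=0$, and choose $v_t\perp V_t$ by a fixed rule if $\ell_t=0$.

Put $U_{-1}=\mathbb C\psi$ and $U_t=\operatorname{span}(\psi,f_0,Av_0,\dots,Av_{t-1})$, with Gram–Schmidt basis $\psi,e_0,\dots,e_t$. Then

$$f_t=x_t+\sigma_te_t,\quad x_t\in U_{t-1},\qquad (I-P_{U_t})Av_t=\gamma_te_{t+1},$$

with $\sigma_t,\gamma_t\ge0$, and

$$\Lambda_t:=\|(I-P_{U_t})G_t\|^2=\gamma_t^2\ell_t^2/N^2,\qquad \sigma_{t+1}^2=\eta^2\Lambda_t/\nu_t^2 .$$

Reveal $A^\dagger\psi,\ A^\dagger e_0,\ Av_0,\ A^\dagger e_1,\ Av_1,\dots$ in this order. Each query is determined by the earlier answers. Orthogonal components of a standard Gaussian matrix are independent, so by induction the block of $A$ orthogonal to all queried directions remains standard Gaussian.

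Thus $\gamma_t$ is the norm of a standard Gaussian vector in dimension $D-t-2$. Also $\Pi_tA^\dagger e_t=\gamma_{t-1}v_{t-1}$, because $Av_k\in U_{t-1}$ for $k\le t-2$. Given the history before $A^\dagger e_t$ is revealed, we therefore have

$$z_t\overset d=m+\sigma_t(I-\Pi_t)h,\qquad m=A^\dagger x_t+\sigma_t\gamma_{t-1}v_{t-1},\tag{6}$$

where $h$ is standard Gaussian. The last term of $m$ is absent for $t=0$.

### B.2 One step

We use the following case of a theorem of Chen, Dafnis and Paouris [18, Theorem 1(i)]. Suppose jointly Gaussian vectors $z_j$ have a covariance matrix bounded above by twice its block-diagonal part. Then, for nonnegative measurable $\varphi_j$,

$$\mathbb E\prod_j\varphi_j(z_j)\le\prod_j\big(\mathbb E\varphi_j(z_j)^2\big)^{1/2}.\tag{7}$$

Applying (7) to $e^{u\varphi_j}$ and expanding at $u=0$ gives, for bounded real $\varphi_j$,

$$\operatorname{Var}\sum_j\varphi_j(z_j)\le2\sum_j\operatorname{Var}\varphi_j(z_j).\tag{8}$$

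Taking real and imaginary parts extends (8) to complex $\varphi_j$.

Let $H_t=\{j:|w_{t,j}|>\sqrt N/R^3\}$. Fix $\sigma_*>0$ and $t\le R-1$. Condition on a history satisfying

$$\sigma_t\ge\sigma_*,\qquad \min_j\big(1-(\Pi_t)_{jj}\big)\ge R^{-3},\qquad |H_0\cup\dots\cup H_{t-1}|\le R^9.\tag{9}$$

Drop the index $t$ from $z,w,\Pi$, and define

$$J=\{j:\Pi_{jj}\le\tfrac12\},\qquad \varsigma_j=\sigma_t\sqrt{1-\Pi_{jj}},$$

$$\tilde w_j=\phi_{\varsigma_j}(m_j)\mathbf 1_{j\in J},\qquad \tilde\Gamma=\frac1N\sum_{j\in J}\Gamma_{\varsigma_j}(m_j).$$

**Lemma 2.** *With conditional probability at least $1-CR^{-2}$, the following hold.*

1. *$\|w\|_\infty\le R\sqrt N$, $|H_t|\le R^8$, and $H_t$ is disjoint from $H_0,\dots,H_{t-1}$.*
2. *$\|B(w-\tilde w)\|\le CR^4\|B\|$ for $B=\Pi$ and for $B=P_{U_{t-1}}A$.*
3. *For $b\in\{0,9/10\}$,*
$$\sum_j|w_j|^2\,\mathbf 1\{N^b\le|w_j|^2\le N\}\ge\big((1-b)\tilde\Gamma-o(1)\big)N\ln N .$$

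*Moreover, for fixed $u>0$ and large $D$, the conditional probability that $\|w\|_\infty^2>uN\ln N$ or $\|w\|^2>(\tilde\Gamma+u)N\ln N$ is at most $C/(u\ln N)$, with $C$ independent of $u$.*

*Proof.* Since $\operatorname{tr}\Pi\le R$, we have $|J^c|\le2R$. By (6) and (9),

$$\mathbb P(|w_j|^2>r)\le\frac1{r\varsigma_j^{2}},\qquad \varsigma_j^{-2}\le CR^3,\qquad\sum_j\varsigma_j^{-2}\le CN.\tag{10}$$

By union bounds and Markov's inequality, the three claims in part 1 fail with probabilities at most $CR^{-2}$, $CR^6/R^8$ and $CR^{18}/N$. Each is at most $CR^{-2}$. Similarly, outside probability $CR^{-2}$, all $j\notin J$ have $|w_j|\le R^3$. These coordinates then have total norm at most $R^4$.

The covariance of $(z_j)_{j\in J}$ is at most $\sigma_t^2I\preceq2\operatorname{diag}(\varsigma_j^2)$, so (7) and (8) apply on $J$.

For part 2, let $w'_j=w_j\mathbf 1\{j\in J,\ |w_j|\le R\sqrt N\}$. The densities of the $z_j$ with $j\in J$ are bounded. Hence $\mathbb E|w'_j|^2\le C\ln N$ and $|\mathbb Ew_j'-\tilde w_j|\le C/(R\sqrt N)$. Both matrices $B$ are determined by the history and have rank at most $R$. By (8),

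$$\mathbb E\|B(w'-\mathbb Ew')\|^2\le C\ln N\,\|B\|_F^2\le CR\ln N\,\|B\|^2 .$$

Markov's inequality, part 1 and the bound on $J^c$ give part 2.

For part 3, let $\Xi_j$ be the summand with index $j\in J$. The density of $z_j$ at $z$ is $\pi^{-1}\Gamma_{\varsigma_j}(m_j)+O(|z|)$. Integration gives

$$\mathbb E\Xi_j=(1-b)\Gamma_{\varsigma_j}(m_j)\ln N+O(1),\qquad \mathbb E\Xi_j^2\le CN .$$

By (7) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $r>0$ satisfies

$$\mathbb Ee^{-r\sum\Xi_j}\le\exp\Big(-r\sum\mathbb E\Xi_j+Cr^2N^2\Big).$$

A downward deviation of $N(\ln N)^{2/3}$ therefore has probability at most $e^{-c(\ln N)^{4/3}}\le R^{-2}$.

For the last assertion, (10) bounds the probability that $\|w\|_\infty^2>uN\ln N$. Truncated at this level, $\sum_{j\in J}|w_j|^2$ has mean $(\tilde\Gamma+o(1))N\ln N$. By (8), its variance is at most $CuN^2\ln N$. Chebyshev's inequality and the bound on $J^c$ finish the proof. ∎

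### B.3 The trajectory

Fix $\varepsilon_0>0$. Call step $t$ *active* if $t\le R-1$ and $F_0,\dots,F_t\le1-\varepsilon_0$. Put

$$\tilde G_t=(1-pF_t)f_t+p\alpha_t\psi .$$

**Proposition 2.** *There are $\sigma_*>0$ and an event $\mathcal E$ of probability $1-o(1)$ on which every active step satisfies the following.*

* *(a) $\sigma_{t+1}\ge\sigma_*$, $\gamma_t^2=(1+o(1))D$, $\|\Pi_tw_t\|\le C\sqrt N$, and $\|P_{U_t}G_t-\tilde G_t\|\le C\Delta$.*
* *(b) $\Lambda_t\ge c\lambda_D$. If $\lambda<\infty$, then $\Lambda_t\ge\lambda(1-pF_t)-o(1)$.*
* *(c) The least singular value of $W=[w_0,\dots,w_t]$ is at least $c\sqrt{N\ln N}$.*

*If $\lambda<\infty$, then for fixed $u>0$, large $D$ and each $t$,*

$$\mathbb P\Big(\mathcal E,\ t\text{ active},\ \big\{\Lambda_t>\lambda(1-pF_t)+u\ \text{ or }\ \|w_t\|_\infty^2>uN\ln N\big\}\Big)\le\frac C{u\ln D}.\tag{11}$$

*Proof.* Take

$$\sigma_*^2=\min\Big\{\varepsilon_0,\ \frac12,\ \frac{\eta^2\lambda\varepsilon_0}{4+\eta^2\lambda\varepsilon_0}\Big\},$$

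reading the last entry as $1$ when $\lambda=\infty$. Let $\mathcal E$ be the event that Lemma 1 holds, that $|\gamma_t^2-D|\le D^{2/3}$ for all $t\le R$, and that parts 1–3 of Lemma 2 hold at every $t\le R-1$ at which (9) holds. The last requirement fails with probability at most $C/R$.

We show by induction that, on $\mathcal E$, (9) holds at every active step. It holds at $t=0$, since $\sigma_0^2=1-F_0$. Suppose it holds through an active step $t$.

*The component in $U_t$.* By (6), $\|m-A^\dagger x_t\|\le2\sqrt D$. Also $\sum_j|\varsigma_j-\sigma_t|^2\le R$ and $|J^c|\le2R$. Lipschitz continuity and Lemma 1 give

$$\|\tilde w-\phi_{\sigma_t}(A^\dagger x_t)\|\le C\sqrt D,\qquad|\tilde\Gamma-(1-pF_t)|\le C\Delta .$$

Lemma 1 and part 2 of Lemma 2 now yield $\|P_{U_{t-1}}(G_t-\tilde G_t)\|\le C\Delta$. Since $f_t^\dagger G_t=f_t^\dagger\tilde G_t=1$,

$$\sigma_t\,|e_t^\dagger(G_t-\tilde G_t)|=|x_t^\dagger(G_t-\tilde G_t)|\le C\Delta .$$

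This proves the last bound in (a). Substituting it in (2) gives

$$\nu_t\alpha_{t+1}=\big(1+\eta p(1-F_t)\big)\alpha_t+O(\Delta),\qquad \nu_t^2=1+\eta^2p^2F_t(1-F_t)+\eta^2\Lambda_t+O(\Delta).\tag{12}$$

*The new component.* The entries of $\tilde w$ are bounded, so part 2 gives $\|\Pi_tw_t\|\le C\sqrt N$. Thus $\ell_t^2=\|w_t\|^2-O(N)$. Since $\|m\|\le C\sqrt N$, at least half of the $m_j$ are bounded by a constant, and so $\tilde\Gamma\ge c$. Part 3 with $b=0$ now proves (b).

If $\lambda<\infty$, then $\Delta\to0$. For large $D$ we then have $\nu_t^2\le2+\eta^2\Lambda_t$ and $\Lambda_t\ge\lambda\varepsilon_0/2$, so $\sigma_{t+1}\ge\sigma_*$. If $\lambda=\infty$, then $\Lambda_t\to\infty$ and $\sigma_{t+1}\to1$.

*The diagonal of $\Pi_{t+1}$.* By part 3 with $b=9/10$, for each $k\le t$ we can choose

$$S_k\subset\{j:N/R^2\le|w_{k,j}|^2\le N\}\quad\text{with}\quad cN\ln N\le\sum_{j\in S_k}|w_{k,j}|^2\le cN\ln N+N .$$

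Then $|S_k|\le CR^2\ln N$ and $S_k\subset H_k$. By part 1 the $S_k$ are disjoint, and $|w_{l,j}|^2\le N/R^6$ whenever $j\in S_k$ and $l\ne k$.

Fix a row $i$, and restrict $W$ to the rows in $\bigcup_kS_k\setminus\{i\}$. The entries $w_{k,j}$ with $j\in S_k$ form orthogonal columns of squared norm at least $cN\ln N-N$. The remaining entries have total squared modulus at most

$$R^2\cdot CR^2\ln N\cdot N/R^6=o(N).$$

After decreasing $c$, every coefficient vector $\theta$ therefore satisfies

$$\sum_{j\ne i}|(W\theta)_j|^2\ge cN\ln N\,\|\theta\|^2,\qquad |(W\theta)_i|^2\le R^3N\|\theta\|^2,$$

where the second bound uses part 1. This proves (c), and it gives

$$1-(\Pi_{t+1})_{ii}=\min_{0\ne v\in V_{t+1}}\frac{\sum_{j\ne i}|v_j|^2}{\|v\|^2}\ge\frac{c\ln N}{c\ln N+R^3}\ge R^{-3}.$$

Finally $|H_0\cup\dots\cup H_t|\le R^9$. So (9) holds at $t+1$, which completes the induction. The last assertion of Lemma 2 then gives (11). ∎

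### B.4 Conclusion of the proof

The map $\Phi$ is nondecreasing. Indeed, for $\lambda<\infty$ and $s=1-F$,

$$\frac1{\Phi(F)}-1=\frac{s(1-\eta pF)^2+\eta^2\lambda(1-pF)}{F(1+\eta ps)^2}.$$

As a function of $s$, each term of the numerator has logarithmic derivative at least $p$. The denominator has logarithmic derivative at most $2p-1\le p$.

The theorem is trivial if $F^\star=1$. Otherwise we may assume $F^\star+\varepsilon<1$. Put $1-\varepsilon_0=\max\{F^\circ,F^\star+\varepsilon\}$. By (12) and (b), active steps satisfy

$$F_{t+1}\le\Phi(F_t)+o(1),$$

and this includes the case $\lambda=\infty$. By compactness, there is $\delta>0$ with $\Phi(F)\le F-2\delta$ on $[F^\star+\varepsilon,1-\varepsilon_0]$. Monotonicity gives

$$F_{t+1}\le\max\{F_t,F^\star+\varepsilon\}-\delta .$$

Hence every $t\le R-1$ is active, and $F_t\le F^\star+\varepsilon$ once $t\ge1/\delta$. For a random start, $F_0\to0$ in probability, so this bound holds from $t=0$.

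Finally, $f_t^\dagger f_{t+1}=1/\nu_t$. The second inequality follows from (12), (b), and the first inequality with a smaller $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

The error $O(\Delta)$ in (12) is much larger than the initial overlap, which is of order $D^{-1/2}$. We need a finer recursion until the overlap has order

$$\kappa_*=(D/N)^{1/3},\qquad \Delta\ll\kappa_*\ll1 .$$

### C.1 A recursion for small overlaps

By unitary invariance, we may fix $f_0$ and draw $\psi$ uniformly. Let $E_t=\operatorname{span}(f_0,Av_0,\dots,Av_{t-1})$, with Gram–Schmidt basis $\hat e_0,\dots,\hat e_t$. These objects depend only on $A$. Write

$$Av_k=b_k+\hat\gamma_k\hat e_{k+1},\qquad b_k\in E_k,$$

and define

$$\beta_k=\hat e_k^\dagger\psi,\qquad\kappa_t=\|P_{E_t}\psi\|,\qquad\zeta_k=\hat\gamma_k\beta_{k+1}-p\,b_k^\dagger\psi,$$

$$X_t=\sqrt D\,f_t^\dagger\psi,\qquad Z_t=\sqrt D\,\kappa_t,\qquad Y_t^2=\sum_{k<t}|\zeta_k|^2,\qquad s_t=\sqrt D\,\ell_t/N .$$

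A step $t\le T$ with $\kappa_t\le\kappa_*$ is active, because $F_k\le\kappa_t^2$ for $k\le t$. On $\mathcal E$, such a step has $s_t=(1+o(1))\sqrt{\Lambda_t}\in[c,C\nu_t]$. Since $U_k=E_k+\mathbb C\psi$,

$$\gamma_k^2=\hat\gamma_k^2\Big(1-\frac{|\beta_{k+1}|^2}{1-\kappa_k^2}\Big).$$

Hence $\hat\gamma_k\ge\gamma_k$, and $\hat\gamma_k=(1+o(1))\sqrt D$ when $\kappa_{k+1}\le\kappa_*$.

**Lemma 3.** *On $\mathcal E$, if $t\le T$ and $\kappa_t\le\kappa_*$, then $\kappa_{t+1}\le C(\kappa_t+\Delta)$ and*

$$\nu_tX_{t+1}=(1+\eta p)X_t+\eta s_t\zeta_t+o(Z_t+Y_t),\tag{13}$$

$$\hat\gamma_t\beta_{t+1}=\zeta_t+pX_t/s_t+o(Z_t+Y_t).\tag{14}$$

*Proof.* The coefficient of $\hat e_{t+1}$ in $f_{t+1}$ is at least $\sigma_{t+1}\ge\sigma_*$. So $\sigma_*|\beta_{t+1}|\le|\alpha_{t+1}|+\kappa_t$, and (12) gives the first claim.

Next, decompose

$$NG_t=A\Pi_tw_t+\ell_tb_t+\ell_t\hat\gamma_t\hat e_{t+1}.$$

The first two terms add up to $NP_{E_t}G_t$. Pairing the last bound of Proposition 2(a) with $P_{E_t}\psi$ gives

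$$\sqrt D\,(P_{E_t}G_t)^\dagger\psi=(1-pF_t+p\kappa_t^2)X_t+O(\Delta Z_t)=X_t+o(Z_t).$$

Since $p\,v_k^\dagger y=(1+p)\hat\gamma_k\beta_{k+1}-\zeta_k$, we have $\|\Pi_ty\|\le C(Z_t+Y_t)$. Therefore

$$\frac{\sqrt D}N|(A\Pi_tw_t)^\dagger\psi|\le\frac{\sqrt D}N\|\Pi_tw_t\|\,\|\Pi_ty\|=o(Z_t+Y_t).$$

Subtracting gives $s_tb_t^\dagger\psi=X_t+o(Z_t+Y_t)$, which proves (14). It also gives

$$\sqrt D\,G_t^\dagger\psi=(1+p)X_t+s_t\zeta_t+o(Z_t+Y_t),$$

and (13) follows from (2). ∎

### C.2 Change of measure

**Lemma 4.**

1. *For fixed $t$, the vector $(X_0,\zeta_0,\dots,\zeta_{t-1})$ converges in law to independent centered complex Gaussians with variances $1,1+p,\dots,1+p$.*
2. *For every $\varepsilon>0$ there is $K_1$ such that, with probability at least $1-\varepsilon-o(1)$, we have $Y_t\le K_1\sqrt t+\varepsilon Z_t$ for all $t\le T$ with $\kappa_t\le\kappa_*$.*

*Proof.* Let $\mathbb P_0$ be the law under which $A$ is standard Gaussian and independent of $\psi$. Then $d\mathbb P/d\mathbb P_0=\prod_j\omega(y_j)$. Under both laws, take independent auxiliary standard Gaussian vectors $\tilde h_k$, and put

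$$h_k=(I-\Pi_k)A^\dagger\hat e_k+\Pi_k\tilde h_k .$$

Under $\mathbb P_0$, the conditioning argument of Section B.1 applies without the query $A^\dagger\psi$. It shows that the $h_k$ are independent standard Gaussian vectors. Under this law, $\beta=(\beta_0,\dots,\beta_t)$ is distributed as the first coordinates of a uniform unit vector, and it is independent of $(A,\tilde h)$.

Fix $t$ and drop it as an index. Put $\tau^2=1-\kappa^2$, $q=1-p\kappa^2$, and

$$g=\sum_{k\le t}\beta_kh_k,\qquad r=\sum_{k\le t}\beta_k\Pi_kh_k,\qquad\delta=\sum_{k<t}\hat\gamma_k\beta_{k+1}v_k-r\in V .$$

Then $\theta:=A^\dagger P_E\psi=g+\delta$. Since $AV\subset E$, we have $\Pi\theta=\Pi y$, and so

$$\tilde\zeta:=\delta-p\,\Pi g=\sum_{k<t}\zeta_kv_k-(1+p)r.\tag{15}$$

Under either law, $\sum_{k\le T}\|\Pi_k\tilde h_k\|^2$ has mean at most $T^2$. Thus $\|r\|\le T^2\kappa=o(Z)$ for all $t\le T$, w.h.p.

Let $\mathcal G$ be generated by $\psi$, $h_0,\dots,h_t$ and $Av_0,\dots,Av_{t-1}$. Under $\mathbb P_0$ and given $\mathcal G$, the vector $y$ has the law of $\theta+\tau(I-\Pi)h$, with $h$ standard Gaussian. The likelihood ratio on $\mathcal G$ is therefore

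$$L=\mathbb E_h\prod_j\omega\big(\theta_j+\tau((I-\Pi)h)_j\big).$$

*Part 1.* Let $v$ be standard Gaussian in $V$, independent of $h$. By Wick's formula, the pair $(h-v,\ \bar h+\bar v)$ has the same polynomial moments as $(I-\Pi)h$ together with its conjugate. Substituting this pair and averaging over $h$ gives

$$L=\mathbb E_v\prod_j\Big(q+p|\theta_j|^2-p\tau^2|v_j|^2+2ip\tau\operatorname{Im}(\theta_j\bar v_j)\Big).\tag{16}$$

For fixed $t$, the following properties of $(A,\tilde h)$ hold w.h.p. under $\mathbb P_0$, for all $k,l\le t$:

$$\hat\gamma_k^2=(1+o(1))D,\qquad h_k^\dagger h_l=N\mathbf 1_{k=l}+O(N^{2/3}),\qquad\|h_k\|_4^4\le CN,$$

$$\|\Pi_kh_k\|\le\ln D,\qquad\|b_k\|\le C\sqrt D,\qquad\max_j\Pi_{jj}=o(1).$$

The first four are elementary Gaussian estimates. The last two follow from Proposition 2 with $p=0$. Indeed, (a) and (b) give $\|b_k\|\le CN/\ell_k\le C\sqrt D$, while (c) and (11) give

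$$\Pi_{jj}\le C\sum_{k<t}\frac{\|w_k\|_\infty^2}{N\ln N}=o(1).$$

Fix such $(A,\tilde h)$, and let $\sqrt D\beta$ range over a bounded set. Uniformly on this set, $\|\delta\|$ and $\|\Pi\theta\|$ are bounded, and $\|g\|^2-N\kappa^2$, $\|\theta\|_4$ and $N\kappa^4$ tend to zero. For bounded $v\in V$ we also have $\|v\|_4\to0$. The factors in (16) thus have the form $1+u_j$ with $\sum_j|u_j|^2\to0$.

With $q_j=q+p|\theta_j|^2$, the $j$-th factor has modulus at most

$$q_j(1+|v_j|^4)^{1/2}\le q_je^{|v_j|^2/2},$$

because $2p|\theta_j|^2\le q_j$ and $p\tau^2\le q_j$. Also $\prod_jq_j\le e^{p(\|\theta\|^2-N\kappa^2)}$ is bounded. Dominated convergence and a Gaussian integral give

$$\begin{aligned}L&=(1+p)^{-t}\exp\Big(p(\|\theta\|^2-N\kappa^2)-\frac{p^2}{1+p}\|\Pi\theta\|^2\Big)+o(1)\\&=(1+p)^{-t}\exp\Big(\|\delta\|^2-\frac{\|\tilde\zeta\|^2}{1+p}\Big)+o(1).\end{aligned}$$

Here $\|\delta\|^2=Z^2-|X_0|^2+o(1)$. The $\mathbb P_0$-density of $\sqrt D\beta$ tends locally uniformly to $\pi^{-t-1}e^{-Z^2}$. Its product with $L$ is

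$$\pi^{-t-1}(1+p)^{-t}\exp\big(-|X_0|^2-Y^2/(1+p)\big)+o(1).$$

Given $A$, the map $\sqrt D\beta\mapsto(X_0,\zeta_0,\dots,\zeta_{t-1})$ is linear and triangular, with bounded entries and diagonal tending to one. Change variables and integrate over the good $(A,\tilde h)$. For every nonnegative continuous test function of compact support, the lower limit of its $\mathbb P$-expectation is then at least its Gaussian expectation. This implies convergence in law.

*Part 2.* We may assume $1\le t\le T$ and $\kappa\le\kappa_*$. Put

$$L'=\prod_j(q+p|g_j|^2),\qquad\text{so that}\qquad\mathbb E_0[L'\mid\beta]=1.$$

For $v\in V$, the function $h\mapsto|e^{v^\dagger h}|^2\prod_j\omega(\theta_j+\tau h_j)$ is a sum of squared moduli of entire functions. By the mean value property, its value at $(I-\Pi)h$ is at most its Gaussian average over the component $\Pi h$. Averaging over the other component as well and completing the square, we obtain

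$$L\le e^{\|v\|^2}\prod_j\big(q+p|g_j+\delta_j+\tau v_j|^2\big).\tag{17}$$

In particular, $L\le L'e^{\|\delta\|^2/\tau^2}$. Under $\mathbb P$, Section C.1 and the bound on $r$ show that w.h.p. $\|\delta\|\le(1+o(1))Z$ for all the times considered.

Fix $\epsilon\in(0,1)$, and let $g_j'=g_j\big((q+p|g_j|^2)^{-1}-1\big)$. We claim that w.h.p. $\|g'\|\le\epsilon Z$ for all these times. We have

$$|g'_j|\le C|g_j|\min\{1,\kappa^2+|g_j|^2\}.$$

Put $\vartheta=(N/D)^{1/20}$. The coordinates with $|g_j|\le\vartheta\kappa$ contribute norm at most $C\vartheta^3\kappa^3\sqrt N\le C(D/N)^{1/60}Z$. Hence $\|g'\|>\epsilon Z$ forces

$$\Sigma:=\sum_j|g_j/\kappa|^2\,\mathbf 1\{|g_j|>\vartheta\kappa\}\ge c\epsilon^2D .$$

Under the probability law $L'\,d\mathbb P_0$ and given $\beta$, the $g_j/\kappa$ are independent, with density at most $1+|\xi|^2$ relative to the standard Gaussian. Under this law,

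$$\mathbb Ee^{\Sigma/2}\le\exp\big(CNe^{-\vartheta^2/4}\big)=e^{o(D)},$$

so the event has probability at most $e^{-c\epsilon^2D}$. On $\{\kappa\le\kappa_*,\ \|\delta\|\le2Z\}$ we have $L\le L'e^{o(D)}$. The exponential bound therefore transfers to $\mathbb P$, and a union bound over $t$ proves the claim.

Now choose $v$ in (17) so that $\delta+\tau v=v':=\tilde\zeta/(1+p)$. Using $\ln(1+x)\le x$, for large $D$ we get

$$\begin{aligned}\ln\frac L{L'}&\le\frac{\|v'-\delta\|^2}{\tau^2}+\frac pq\|v'\|^2+2p\operatorname{Re}g^\dagger v'+2\|v'\|\|g'\|\\&\le\|\delta\|^2-\frac{\|\tilde\zeta\|^2}{1+p}+o\big(Z^2+\|\tilde\zeta\|^2\big)+2\epsilon Z\|\tilde\zeta\|\\&\le(1+9\epsilon^2)Z^2-\tfrac14\|\tilde\zeta\|^2 .\end{aligned}$$

In the other direction, because $L$ is the true likelihood ratio,

$$\mathbb P\Big(\ln\frac L{L'}\le(1-\epsilon^2)Z^2-K't\Big)\le e^{-K't}\,\mathbb E_0\big[L'e^{(1-\epsilon^2)Z^2}\big]\le e^{-K't}\epsilon^{-2(t+1)}.$$

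For the last step, use $\mathbb E_0[L'\mid\beta]=1$, represent a uniform unit vector as a normalized Gaussian vector, and apply Jensen's inequality to its independent squared radius.

For large $K'$, these probabilities have an arbitrarily small sum over $t\ge1$. Outside their union,

$$\|\tilde\zeta\|^2\le4K't+40\epsilon^2Z^2 .$$

By (15), taking $\epsilon$ small proves part 2. ∎

### C.3 Conclusion of the proof

Fix $F'\in(0,F^\star)$ and $\varepsilon_1>0$. By Theorem 1, it suffices to show that $\max_{t\le T}F_t\ge F'$, and that $F_T\ge F'$ if $F^\star<1$, with probability at least $1-3\varepsilon_1-o(1)$. Choose $\varepsilon_0$ with $1-\varepsilon_0>F'$, and with $1-\varepsilon_0>F^\star$ if $F^\star<1$.

Let $\chi=(1+\eta p)/\sqrt{1+\eta^2\lambda}>1$. Choose $\chi_1\in(1,\chi)$ with $2C_0\ln\chi_1>1$. Then choose $u>0$ such that

$$\chi^2\ge(1+u)^3\chi_1^2,\qquad\Phi(F)\ge(1+u)^3F\ \text{ on }[0,F'].$$

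Call an active step *ordinary* if $\Lambda_t\le\lambda(1-pF_t)+u$, and *exceptional* otherwise. By (11), (12) and Markov's inequality, there is a constant $K$ with the following property. With probability at least $1-\varepsilon_1-o(1)$, at most $K$ steps up to $T$ are exceptional, and all active steps up to $T$ have $\nu_t\le K$.

*A bounded number of steps.* Let $t_1$ be the last $t\le T$ with $\kappa_t\le\kappa_*$. Induction on fixed $t$, using Lemma 3, Lemma 4(1), Proposition 2(b) and (11), shows that $t<t_1$ w.h.p. and that $\Lambda_t\to\lambda$. It also shows that $(X_t,Z_t)$ converges in law to the solution of

$$X_{t+1}=\chi X_t+\frac{\eta\sqrt\lambda}{\sqrt{1+\eta^2\lambda}}\,\zeta_t,\qquad Z_{t+1}^2=Z_t^2+\big|\zeta_t+pX_t/\sqrt\lambda\big|^2,$$

driven by the Gaussians of Lemma 4(1). In this limit, $X_t$ is a complex Gaussian of variance at least $\chi^{2t}$, and $\mathbb EZ_t^2\le C\chi^{2t}$. Hence there is $B_0$ such that, for every fixed $t_0$, with probability at least $1-\varepsilon_1-o(1)$,

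$$|X_{t_0}|\ge\chi^{t_0}/B_0,\qquad Z_{t_0}\le B_0|X_{t_0}| .$$

*Growth up to $\kappa_*$.* Choose $u'\in(0,1)$ small in terms of $u$ and $K$. Consider $t<t_1$ with $Y_{t+1}\le u'|X_t|$ and $Z_t\le B|X_t|$, where $B$ is any constant. For large $D$, (13) and (14) give

$$|X_{t+1}|\ge\begin{cases}\chi_1|X_t|,&t\text{ ordinary},\\|X_t|/(2K),&t\text{ exceptional},\end{cases}\qquad Z_{t+1}\le Z_t+C_1|X_t|,\tag{18}$$

where $C_1$ does not depend on $B$. Put

$$c_K=(2K\chi_1)^{-K},\qquad B=\frac1{c_K}\Big(B_0+\frac{C_1}{\chi_1-1}\Big).$$

If (18) holds at the steps $t_0,\dots,t-1$, then multiplying and summing give

$$|X_t|\ge c_K\chi_1^{t-k}|X_k|\quad(t_0\le k\le t),\qquad Z_t\le B|X_t|.\tag{19}$$

Conversely, suppose (19) holds at some $t<t_1$. By (14), $Z_{t+1}\le C(Z_t+Y_{t+1})$. Lemma 4(2) with a small $\varepsilon\le\varepsilon_1$ then gives

$$Y_{t+1}\le2K_1\sqrt{t+1}+C\varepsilon B|X_t| .$$

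First choose $\varepsilon$ so that $C\varepsilon B\le u'/2$, which fixes $K_1$. Then choose $t_0$ so that

$$2K_1\sqrt{t+1}\le\frac{u'c_K\chi_1^t}{2B_0}\qquad\text{for all }t\ge t_0.$$

By (19), $Y_{t+1}\le u'|X_t|$, so (18) holds at step $t$. By induction, (19) holds through $t_1$.

Since $|X_{t_1}|\le\sqrt D$, we get $t_1\le\ln D/(2\ln\chi_1)+O(1)$, and so $T-t_1\ge c\ln D$. In particular $\kappa_{t_1+1}>\kappa_*$. Lemma 3 gives $\kappa_{t_1}\ge c\kappa_*$, and (19) gives

$$|\alpha_{t_1}|\ge c\kappa_*/B\gg\Delta .$$

*Growth up to $F'$.* At an active step with $|\alpha_t|\gg\Delta$, equation (12) and the monotonicity of $\Phi$ give

$$F_{t+1}\ge\begin{cases}(1+u)\min\{F_t,F'\},&t\text{ ordinary},\\F_t/(2K^2),&t\text{ exceptional}.\end{cases}$$

As long as the steps after $t_1$ remain active, we therefore have $F_t\ge(2K^2)^{-K}F_{t_1}$, so the condition $|\alpha_t|\gg\Delta$ persists. The fidelity reaches $F'$ within $O(\ln(1/\kappa_*))=O(\ln\ln D)$ further steps, and all steps before that time are active. This proves the claim about $\max_{t\le T}F_t$.

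If $F^\star<1$, Theorem 1 shows that w.h.p. all steps up to $T$ are active. By (11), the last $\lceil\sqrt{\ln D}\rceil$ steps before $T$ are w.h.p. all ordinary. Since $\sqrt{\ln D}\gg\ln\ln D$, it follows that $F_T\ge F'$. ∎

## References

[1] Z. Qin, J. M. Lukens, B. T. Kirby and Z. Zhu, Structured factorization approaches for quantum state tomography, arXiv:2607.01608.

[2] R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, *Appl. Comput. Harmon. Anal.* 42 (2017).

[3] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, Fast state tomography with optimal error bounds, *J. Phys. A* 53 (2020).

[4] Z. Yang, B. Xiao and H. Zhu, Sharp uniform Fisher information bounds from projective designs, arXiv:2611.17288.

[5] A. I. Lvovsky, Iterative maximum-likelihood reconstruction in quantum homodyne tomography, *J. Opt. B* 6 (2004).

[6] J. Řeháček, Z. Hradil, E. Knill and A. I. Lvovsky, Diluted maximum-likelihood algorithm for quantum tomography, *Phys. Rev. A* 75 (2007).

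[7] J. Shang, Z. Zhang and H. K. Ng, Superfast maximum-likelihood reconstruction for quantum tomography, *Phys. Rev. A* 95 (2017).

[8] F. Oberender, On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography, arXiv:2508.14549.

[9] Y. Chen and E. J. Candès, Solving random quadratic systems of equations is nearly as easy as solving linear systems, *Comm. Pure Appl. Math.* 70 (2017).

[10] B. Diederichs, F. Filbir and P. Römer, Wirtinger gradient descent methods for low-dose Poisson phase retrieval, arXiv:2403.18527.

[11] B. Gao, R. Gu and S. Ma, Convergence analysis of Wirtinger Flow for Poisson phase retrieval, arXiv:2501.06402.

[12] K. Liu, Z. Wang and L. Wu, The local landscape of phase retrieval under limited samples, arXiv:2311.15221.

[13] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* 325 (2014).

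[14] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inf. Theory* 57 (2011).

[15] K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis, Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective, arXiv:2109.09859.

[16] G. Li, W. Fan and Y. Wei, Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization, *Proc. Natl. Acad. Sci. USA* 120 (2023).

[17] Q. Han, Long-time dynamics and universality of nonconvex gradient descent, arXiv:2509.11426.

[18] W.-K. Chen, N. Dafnis and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.* 280 (2015), arXiv:1306.2410.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
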